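# Minimax Redundancy for the Class of Memoryless Quantum Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let an unknown quantum channel $\Phi$, with fixed input dimension $a$ and output dimension $b\ge2$, be used $n$ times in parallel on an arbitrary entangled input. We determine the minimax relative entropy $\min_Q\max_\Phi D(\Phi^{\otimes n}\|Q)$ up to $o(1)$. The minimum is over all channels on $n$ letters, and the maximum is over all single-letter channels, of every Kraus rank. With $\ell=a^2(b^2-1)$, the answer is $(\ell/2)\log(n/2\pi e)+\log\max_\sigma\int j_\sigma+o(1)$, where $\sigma$ is a single-letter input state and $j_\sigma^2$ is an explicit geometric mean of Fisher information determinants. The largest Holevo information obtainable about $\Phi$ from $n$ parallel uses has the same expansion, and the maximizing $j_\sigma$ gives an asymptotically least favorable prior. The main obstacle is the boundary, where Heisenberg scaling occurs. It changes even the leading term for some subclasses, but we prove that it is negligible for the whole class. For adaptive uses we obtain the value only up to $O(1)$.**

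***Index Terms*—Universal coding, minimax redundancy, quantum channel, Jeffreys' prior, Holevo information, Heisenberg scaling.**

## I. Introduction

Universal coding asks for one model that is close in relative entropy to every member of a class. For a smooth $d$-parameter family of memoryless sources, restricted to a compact interior set, Clarke and Barron [1] showed that the minimax redundancy is

$$\frac d2\log\frac n{2\pi e}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1).$$

Xie and Barron [2] established the formula for the entire probability simplex. Their proof uses the fact that a face has fewer parameters than the interior. It therefore costs a smaller multiple of $\log n$, and a little extra prior mass takes care of it.

We study the same question for quantum channels, which include classical sources, classical channels, quantum states and measurements. Two difficulties are new. First, the input may be entangled across the $n$ uses, so the output is not memoryless. Second, counting parameters no longer controls the boundary. A channel of low Kraus rank can have parameters that are estimable to accuracy $1/n$, and each of these costs $\log n$ instead of $\frac12\log n$.

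Let $A=\mathbb C^a$, $B=\mathbb C^b$ and $k=ab$, with $a\ge1$ and $b\ge2$. We identify a channel with its Choi matrix, so the class of all channels is

$$\mathcal C=\{J\in\mathbb M_k:\ J\ge0,\ \operatorname{Tr}_BJ=1\}.$$

This is a convex body of dimension $\ell=a^2(b^2-1)$. An operator on $A$ is understood to act as the identity on $B$.

A *code* is the Choi matrix $Q$ of a channel from $A^{\otimes n}$ to $B^{\otimes n}$. A *probe* is a density matrix $\rho$ on $A^{\otimes n}$. It describes the retained half of a pure entangled input, and the joint output is $\rho^{1/2}Q\rho^{1/2}$. Put

$$D_\rho(J^{\otimes n}\|Q)=D\big(\rho^{1/2}J^{\otimes n}\rho^{1/2}\,\big\|\,\rho^{1/2}Q\rho^{1/2}\big).$$

This is the excess mean length, apart from rounding, when the output is compressed as though the channel were $Q$ (see [4]). Its supremum over $\rho$ is the channel relative entropy [6]. The minimax and maximin redundancies of a class $\mathcal K\subset\mathcal C$ are

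$$\overline R_n=\inf_Q\sup_{J\in\mathcal K,\ \rho}D_\rho(J^{\otimes n}\|Q),\qquad \underline R_n=\sup_{\rho,\ W}\chi(\rho,W),$$

where $W$ is a prior on $\mathcal K$ and

$$\chi(\rho,W)=\inf_Q\int D_\rho(J^{\otimes n}\|Q)\,W(dJ).$$

The last infimum is attained by the mixture $\int J^{\otimes n}W(dJ)$, and $\chi$ is the Holevo information that the output carries about $J$. Clearly $\underline R_n\le\overline R_n$. Equality is not automatic, because the probe in $\overline R_n$ may depend on $J$.

The closest earlier results concern states, the case $a=1$. Krattenthaler and Slater [3] treated a family of mixtures for qubits. Hayashi [4] found the minimax constant in every dimension, taking the limit at each positive definite state before maximizing. Hayden *et al.* [5] treat states of known spectrum. For channels, recent work on tomography [7], [8] studies the order of the query complexity and its transition to Heisenberg scaling. We know of no earlier determination of the constant term for $\mathcal C$ when $a\ge2$.

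To state the result, let $L_{\mathbb C}=\{m\in\mathbb M_k:\operatorname{Tr}_Bm=0\}$. Its Hermitian part $L$ is the tangent space of $\mathcal C$. For $J>0$, an input state $\sigma>0$ and $0<s<1$, define Hermitian forms on $L_{\mathbb C}$ by

$$\Gamma(m)=\operatorname{Tr}\sigma mJ^{-1}m^\dagger,\qquad I_s(u)=\min_{\substack{m,m'\in L_{\mathbb C}\\ m+m'^\dagger=u}}\left(\frac{\Gamma(m)}s+\frac{\Gamma(m')}{1-s}\right).\tag{1}$$

The *Jeffreys density* is

$$j_\sigma(J)=\exp\left(\frac12\int_0^1\log\det I_s\,ds\right).\tag{2}$$

Determinants and the volume element $dJ$ refer to the Hilbert–Schmidt inner product.

*Theorem 1:* Fix $a\ge1$ and $b\ge2$, and let $\mathcal K=\mathcal C$. The integral $\int_{\mathcal C}j_\sigma\,dJ$ is finite and attains its maximum at some state $\sigma^*>0$, and

$$\lim_{n\to\infty}\Big(\overline R_n-\frac\ell2\log\frac n{2\pi e}\Big)=\lim_{n\to\infty}\Big(\underline R_n-\frac\ell2\log\frac n{2\pi e}\Big)=\log\int_{\mathcal C}j_{\sigma^*}(J)\,dJ.$$

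The prior $w^*\propto j_{\sigma^*}$ is asymptotically least favorable: $\sup_\rho\chi(\rho,w^*)=\underline R_n+o(1)$.

Theorem 2 below gives the corresponding formula for smooth subclasses whose boundary satisfies a packing condition.

*Remark 1:* Some such condition is necessary. Let $a=b$, and consider unitary channels followed by depolarization with probability at most $1/2$. This class has $a^2$ parameters. Write $A^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal S_\lambda$ by Schur–Weyl duality. Take the probe that is uniform on each summand, with total weight proportional to $(\dim\mathcal U_\lambda)^2$. Unitary channels give pure outputs, whose Haar average is uniform on a space of dimension $\sum_\lambda(\dim\mathcal U_\lambda)^2=\binom{n+a^2-1}{n}$. Thus $\underline R_n\ge(a^2-1)\log n-O(1)$, whereas the parameter count predicts $(a^2/2)\log n$.

*Remark 2:* The proof also gives priors $W_n$ such that

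$$J^{\otimes n}\le Cn^{\ell/2}\int J'^{\otimes n}\,W_n(dJ')\quad\text{for all }J\in\mathcal C.\tag{3}$$

This is a de Finetti bound in the sense of [9], and Theorem 1 shows that its exponent is optimal. The final state of an adaptive protocol is a positive linear function of $J^{\otimes n}$. Hence (3) shows that adaptivity raises the Holevo information of $\mathcal C$ by at most $O(1)$. We do not determine the adaptive constant, nor whether $\sigma^*$ is maximally mixed.

*Remark 3:* For $a=1$, in an eigenbasis of $J$ with eigenvalues $\lambda_i$,

$$I_s(u)=\sum_{i,j}\frac{|u_{ij}|^2}{s\lambda_j+(1-s)\lambda_i}.$$

This is the known interpolation between the right, symmetric and left logarithmic derivative informations [10]. In this case $w^*$ is Hayashi's prior, and Theorem 1 gives a minimax result that is uniform over all states. For channels, $I_{1/2}$ involves the minimization over Kraus representations used in metrology [11], [12].

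Section II introduces a metric on channels and states Theorem 2, which is proved in Section III. Section IV verifies its hypothesis for $\mathcal C$ and completes the proof of Theorem 1. The pointwise asymptotics and supporting lemmas are proved in the Appendix.

## II. Notations and Definitions

Logarithms are natural. We write $|\cdot|$ for the Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, and $\mathbb H_k$ for the Hermitian matrices in $\mathbb M_k$. The positive constants $c,C$ do not depend on $n$. The symbol $\asymp$ means equality up to constant factors.

For $V,V'\in\mathbb M_k$ let

$$[V,V']=\operatorname{Tr}_BVV'^\dagger\in\mathbb M_a,\qquad\|V\|_A=\|[V,V]\|^{1/2}.$$

If the entries are rearranged into $a\times bk$ matrices, these become the product with the adjoint and the operator norm. The set of *dilations* $\mathcal V=\{V:[V,V]=1\}$ is therefore a Stiefel manifold, on which $U(bk)$ acts transitively and preserves brackets. The map $V\mapsto VV^\dagger$ takes $\mathcal V$ onto $\mathcal C$, with fibre $J^{1/2}U(k)$ over $J$.

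We use a matrix version of the Korányi distance on the complex sphere,

$$\delta(V,V')=\|1-[V,V']\|^{1/2}.$$

The triangle inequality follows from $\|V-V'\|_A^2\le2\delta(V,V')^2$ and the identity

$$1-[V,V'']=(1-[V,V'])+(1-[V',V''])+[V-V',V'-V''].$$

Since $U(k)$ acts by isometries, the distance between fibres is a metric $\delta(J,J')$ on $\mathcal C$. It satisfies $|J-J'|\le C\delta(J,J')$. Let $N(\mathcal K,r)$ be the largest size of a subset of $\mathcal K$ with all mutual $\delta$-distances greater than $r$.

Let $\mathcal M\subset\mathcal C$ be a smooth embedded manifold of dimension $d\ge1$, without boundary, consisting of positive definite matrices. Define $j_\sigma$ on $\mathcal M$ by (2), with $I_s$ restricted to the complexified tangent space. Let $dJ$ denote surface measure, and put

$$S(\sigma)=\int_{\mathcal M}j_\sigma\,dJ,\qquad S^*=\sup_{\sigma>0,\ \operatorname{Tr}\sigma=1}S(\sigma),\qquad\Lambda_n=\frac d2\log\frac n{2\pi e}.$$

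Locally uniformly in $J,\sigma>0$, we have

$$c|u|^2\le I_s(u)\le s\Gamma(u)+(1-s)\Gamma(u^\dagger).\tag{4}$$

Thus $j_\sigma(J)$ is positive and continuous. Since $I_s$ is increasing and homogeneous in $\sigma$,

$$\sigma\ge t\sigma'\quad\text{implies}\quad j_\sigma\ge t^{d/2}j_{\sigma'}.\tag{5}$$

We say that a class $\mathcal K$ with $\mathcal M\subset\mathcal K\subset\mathcal C$ has *thin boundary* if

$$\inf_{K\subset\mathcal M\text{ compact}}\ \limsup_{r\to0}\ r^dN(\mathcal K\setminus K,r)=0.\tag{6}$$

*Theorem 2:* If $\mathcal K\supset\mathcal M$ has thin boundary, then $S^*<\infty$, and both $\underline R_n-\Lambda_n$ and $\overline R_n-\Lambda_n$ converge to $\log S^*$.

For $a=1$ and diagonal matrices, $I_s$ is the classical Fisher information. Also, $\delta$ is bounded by the Hellinger distance, so (6) holds for the simplex. Theorem 2 therefore contains the formula of [2].

Any $Q\ge0$ with $\operatorname{Tr}_{B^{\otimes n}}Q\le1$ is dominated by a code, and increasing $Q$ can only decrease $D_\rho$. We may therefore use such $Q$ in upper bounds.

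## III. Proof of the Theorem for Classes with Thin Boundary

We first state three results whose proofs are in the Appendix.

*Lemma 1:* For every nonempty $\mathcal K\subset\mathcal C$ and every $n$, there is a mixture $Q^{\mathcal K}_n$ of memoryless channels such that

$$J^{\otimes n}\le C\,N(\mathcal K,n^{-1/2})\,Q_n^{\mathcal K}\quad\text{for all }J\in\mathcal K.$$

Here $C$ depends only on $a$ and $b$.

For probes $\rho_n$ and $T\in\mathbb M_a$, write

$$f_n(T)=\operatorname{Tr}\rho_nT^{\otimes n},\qquad t(T)=\min_\phi\|1-e^{i\phi}T\|.$$

We say that $\rho_n$ has *limit* $\mu$, a probability measure on the states of $A$, if

$$f_n(1+Y/n)\to\int e^{\operatorname{Tr}\sigma Y}\mu(d\sigma)\quad\text{locally uniformly in }Y\in\mathbb M_a.\tag{7}$$

Call $\mu$ *smooth* if it has a $C^\infty$ density with compact support among the positive definite states. For $a=1$ this means the point mass. The sequence $\rho_n$ is *regular* if it has a smooth limit and, for every $p$,

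$$|f_n(T)|\le C_p(1+nt(T))^{-p}\quad\text{whenever }\|T\|\le1.\tag{8}$$

These definitions also apply along subsequences.

*Lemma 2:* Every sequence of probes has a subsequence with a limit. If $\nu$ is smooth, then $\rho_n^\nu=\int\sigma^{\otimes n}\nu(d\sigma)$ is regular with limit $\nu$.

The best prior depends on $\sigma$, which a minimax code does not know. Our code selects its prior by a weak measurement of the input. To a trigonometric polynomial $p(\sigma)=\sum_\alpha c_\alpha e^{i\operatorname{Tr}\sigma H_\alpha}$, with $H_\alpha\in\mathbb H_a$, associate the operator

$$F_p=\sum_\alpha c_\alpha(e^{iH_\alpha/n})^{\otimes n}.$$

Then

$$\operatorname{Tr}\rho_nF_pT^{\otimes n}F_{p'}^\dagger=\sum_{\alpha,\beta}c_\alpha\overline{c'_\beta}\,f_n\big(e^{iH_\alpha/n}Te^{-iH'_\beta/n}\big).\tag{9}$$

This expression inherits the bound (8). Under (7), its value at $T=1+Y/n$ tends to $\int p\,\overline{p'}\,e^{\operatorname{Tr}\sigma Y}d\mu$.

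Given finitely many trigonometric polynomials $p_i$, and continuous functions $w_i\ge0$ of compact support in $\mathcal M$, put

$$Q_n=\sum_iF_{p_i}\Big(\int J^{\otimes n}w_i(J)\,dJ\Big)F_{p_i}^\dagger,\qquad w(J,\sigma)=\sum_i|p_i(\sigma)|^2w_i(J).\tag{10}$$

*Proposition 1:* Let $\rho_n$ be regular with limit $\mu$, and let $J_n\to J$ in $\mathcal M$. Suppose that $w(J,\cdot)>0$ on the support of $\mu$, and put

$$E=\int\log\frac{j_\sigma(J)}{w(J,\sigma)}\,\mu(d\sigma).$$

(a) For every $c>0$,

$$\limsup_n\Big(D_{\rho_n}\big(J_n^{\otimes n}\,\big\|\,Q_n+cn^{-d/2}J_n^{\otimes n}\big)-\Lambda_n\Big)\le E.$$

(b) If the $\rho_n$ are permutation invariant, then

$$\liminf_n\big(D_{\rho_n}(J_n^{\otimes n}\|Q_n)-\Lambda_n\big)\ge E.$$

In that case $D_{\rho_n}(J'^{\otimes n}\|Q_n)-\Lambda_n$ is also bounded below, uniformly for $J'$ in compact subsets of $\mathcal M$.

### A. Lower Value: $\liminf(\underline R_n-\Lambda_n)\ge\log S^*$

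*Proof:* Fix a state $\sigma_0>0$ and $0<\varepsilon<1$. Let $\varphi:\mathcal M\to[0,1]$ be continuous, nonzero and of compact support. Take the prior $w=\varphi j_{\sigma_0}/\int\varphi j_{\sigma_0}$, and a smooth $\mu$ supported in $\{\sigma\ge(1-\varepsilon)\sigma_0\}$.

Apply Proposition 1(b) with the single polynomial $p=1$. Fatou's lemma and (5) give

$$\liminf_n\big(\chi(\rho_n^\mu,w)-\Lambda_n\big)\ge\log\int\varphi j_{\sigma_0}\,dJ+\frac d2\log(1-\varepsilon).\tag{11}$$

Let $\varphi\uparrow1$ and $\varepsilon\to0$, and take the supremum over $\sigma_0$. ∎

This argument does not use (6). For compact $K\subset\mathcal M$, Lemma 3 in the Appendix gives $N(K,r)\le Cr^{-d}$. Under (6), Lemma 1 then gives $\overline R_n\le\Lambda_n+C$. Hence $S^*<\infty$.

### B. Upper Value: $\limsup(\overline R_n-\Lambda_n)\le\log S^*$

*Proof:* Fix $0<\varepsilon<1/4$. By (6) and Lemma 1, we can choose a compact $K\subset\mathcal M$ such that, for large $n$,

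$$J^{\otimes n}\le\varepsilon S^*e^{\Lambda_n}Q_n^{\mathcal K\setminus K}\quad\text{for }J\in\mathcal K\setminus K.\tag{12}$$

If $\mathcal K=K$, take any code as $Q_n^{\mathcal K\setminus K}$. Let $\varphi$ be a cutoff as above, equal to $1$ on $K$. Let $\Sigma$ be the set of states $\sigma\ge\varepsilon/(4a)$.

By uniform continuity, there are finitely many $\sigma_i\in\Sigma$ and a continuous partition of unity $\psi_i$ on the state space such that

$$\sum_i\psi_i(\sigma)j_{\sigma_i}(J)\ge(1-\varepsilon)j_\sigma(J)\quad\text{on }K\times\Sigma.$$

Put $w_i=\varphi j_{\sigma_i}/S^*$, so that $\int w_i\le1$. By the Stone–Weierstrass theorem, we can approximate $\sqrt{(1-\varepsilon)\psi_i}$ by trigonometric polynomials $p_i$ so closely that

$$\max_\sigma\sum_i|p_i(\sigma)|^2<1,\qquad w(J,\sigma)\ge(1-3\varepsilon)\frac{j_\sigma(J)}{S^*}\quad\text{on }K\times\Sigma.\tag{13}$$

Let $Q_n$ be given by (10). Its partial trace over $B^{\otimes n}$ is at most $\sum_iF_{p_i}F_{p_i}^\dagger$. Use top eigenvectors of this sum as probes. Lemma 2, (9) and (13) show that its norm is less than $1$ for large $n$. We may therefore use

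$$Q_n^\varepsilon=(1-2\varepsilon)Q_n+\varepsilon Q_n^K+\varepsilon Q_n^{\mathcal K\setminus K}.$$

The last term plays the role of the extra boundary mass in [2].

An arbitrary probe need not be regular, so we pad it. Fix a smooth $\nu$ supported in $\{\tau\ge1/(2a)\}$. Given a length $n'$, let $m=\lceil\varepsilon n'\rceil$ and $n=n'+m$. Define $Q'$ on $n'$ letters by applying $Q_n^\varepsilon$ with the probe $\rho_m^\nu$ on the last $m$ letters, and discarding those letters. For any probe $\rho'$, data processing gives

$$D_{\rho'}(J^{\otimes n'}\|Q')\le D_\rho(J^{\otimes n}\|Q_n^\varepsilon),\qquad\rho=\rho'\otimes\rho_m^\nu.\tag{14}$$

Consider any sequence of pairs $(J,\rho')$ with $n'\to\infty$. When $J\notin K$, (12) bounds the right side of (14) by $\Lambda_n+\log S^*$.

For the remaining terms, pass to a subsequence along which $J$ converges in $K$ and $\rho'$ has a limit $\mu'$. The function $f_n$ of $\rho$ is the product of those of its two factors, so it satisfies (8). Its limit is the law of $(\sigma'+\varepsilon\tau)/(1+\varepsilon)$ for independent $\sigma'\sim\mu'$ and $\tau\sim\nu$. This law is smooth and supported in $\Sigma$. Thus the padded probes are regular.

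By Lemma 1, $Q_n^\varepsilon\ge(1-2\varepsilon)(Q_n+cn^{-d/2}J^{\otimes n})$ for $J\in K$. Proposition 1(a) and (13) now give

$$\limsup_{n'}(\overline R_{n'}-\Lambda_{n'})\le\log\frac{S^*}{(1-2\varepsilon)(1-3\varepsilon)}+\frac d2\log(1+\varepsilon).$$

Letting $\varepsilon\to0$ proves Theorem 2. ∎

## IV. Extension to the Class of All Channels

Now let $\mathcal M$ be the interior of $\mathcal C$, so $d=\ell$. For $J=VV^\dagger>0$, define a positive definite quadratic form on $L$ and a continuous density by

$$g_J(X)=\min_{Y\in\mathbb M_a}|(X-Y)V|^2,\qquad v(J)=(\det g_J)^{-1/2}.$$

Part 1 bounds packing numbers by integrals of $v$, and Part 2 shows that $v$ is integrable. Parts 3 and 4 deduce Theorem 1.

We need the following description of a random channel (see [13]). Let $G\in\mathbb M_k$ have independent standard complex Gaussian entries, and write $G=RV$ with $R=[G,G]^{1/2}$. Then $V$ has the invariant distribution on $\mathcal V$ and is independent of $R$. Moreover, $J=VV^\dagger$ is uniform on $\mathcal C$. Indeed, $GG^\dagger=RJR$ has density proportional to $e^{-\operatorname{Tr}R^2}$ on the positive cone, and the Jacobian of $J\mapsto RJR$ depends only on $R$.

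### Part 1. Packing Numbers

Let $\mathcal K^r$ be the $r$-neighborhood of $\mathcal K$ in the metric $\delta$. We claim that for all $\mathcal K\subset\mathcal C$ and $r\le1$,

$$N(\mathcal K,r)\le Cr^{-\ell}\int_{\mathcal K^r}v\,dJ.\tag{15}$$

*Proof:* Let $B(J,r)$ denote a $\delta$-ball. We first show that, uniformly over $J>0$,

$$\operatorname{vol}B(J,r)\ge c\,r^\ell/v(J).\tag{16}$$

Consider the real linear map $Z\mapsto ZV^\dagger+VZ^\dagger$ from $\{Z:[Z,V]=0\}$ to $L$. Its domain is the orthogonal complement of $\mathbb M_aV$. Its adjoint sends $X$ to twice the projection of $XV$ on that domain, a vector of squared norm $4g_J(X)$. On the $\ell$-dimensional range $\mathcal Z$ of the adjoint, the map therefore has Jacobian $2^\ell/v(J)$.

For $Z\in\mathcal Z$, put $P=[Z,Z]/4$ and

$$V(Z)=(1+P)^{-1}\big((1-P)V+Z\big).$$

Then $V(Z)\in\mathcal V$ and $1-[V(Z),V]=2P(1+P)^{-1}$. Hence $Z\mapsto V(Z)V(Z)^\dagger$ sends $\{|Z|\le r\}$ into $B(J,r)$. Its differential at $0$ is the linear map above.

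This map is rational, of degree bounded in terms of $a$ and $b$. Its Jacobian is a polynomial $\pi$ of bounded degree divided by a fixed power of $\det(1+P)$, and $\det(1+P)\asymp1$. Equivalence of norms on polynomials, together with scaling, gives

$$\int_{|Z|\le r}|\pi|\ge cr^\ell|\pi(0)|.$$

By Bézout's theorem, each point has a bounded number of preimages with nonzero Jacobian. The area formula now gives (16).

Next we show that $\operatorname{vol}B(J,2r)\le C\operatorname{vol}B(J,r)$. These volumes are proportional to the invariant measures of the corresponding neighborhoods of the fibre over $J$. Take a maximal $r$-separated subset of that fibre. The balls of radius $r/2$ about its points are disjoint and lie in the smaller neighborhood. The balls of radius $3r$ cover the larger one. By Lemma 3, balls of these two radii have comparable measure.

Finally, let $J_i\in\mathcal K$ be $r$-separated, and let $B_i=B(J_i,r/2)$. For positive definite $J\in B_i$ we have $B(J,r/2)\subset B(J_i,r)$, and so $r^\ell/v(J)\le C\operatorname{vol}B_i$. Therefore $\int_{B_i}v\ge cr^\ell$. Summing over the disjoint sets $B_i$ proves (15). ∎

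### Part 2. Integrability at the Boundary

We claim that $v\in L^p(\mathcal C)$ for some $p>1$.

*Proof:* Consider the quadratic form $Z\mapsto|ZV|^2$ on the real vector space

$$L\oplus\mathbb M_a=\mathbb H_k\oplus i\mathbb H_a.$$

We compute its determinant by taking Schur complements in two ways.

On $\mathbb M_a$ the form does not depend on $J$, and the Schur complement is $g_J$. On $\mathbb H_k$ its determinant is a constant times $\prod_{i,j}(\lambda_i+\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $VV^\dagger$. The corresponding Schur complement is

$$\min_{X\in\mathbb H_k}|(X+iY)V|^2\ge a^{-1}|V^\dagger YV|^2,\qquad Y\in\mathbb H_a.$$

The inequality holds because $\|V\|^2\le a$ and $iV^\dagger YV$ is the anti-Hermitian part of $V^\dagger(X+iY)V$. It follows that $v\le Cv_1v_2$, where

$$v_1(V)=\prod_{i,j}(\lambda_i+\lambda_j)^{-1/2},\qquad v_2(V)=\int_{\mathbb H_a}e^{-|V^\dagger YV|^2}dY.$$

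By Hölder's inequality, it suffices to show that $v_1\in L^p$ for every $p<2$ and that $v_2\in L^p$ for some $p>2$. On the event $\frac12\le R\le2$ we have $v_i(RV)\asymp v_i(V)$. It is therefore enough to prove these statements with the Gaussian matrix $G$ in place of $V$.

The eigenvalues of $GG^\dagger$ have density proportional to $e^{-\sum\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$. Since $|\lambda_i-\lambda_j|\le\lambda_i+\lambda_j$, for $p<2$ we get

$$\mathbb E\,v_1(G)^p\le C\int e^{-\sum\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^{2-p}\prod_i\lambda_i^{-p/2}\,d\lambda<\infty.$$

For $v_2$, Minkowski's integral inequality gives

$$\big(\mathbb E\,v_2(G)^p\big)^{1/p}\le\int_{\mathbb H_a}\big(\mathbb E\,e^{-|G^\dagger YG|^2}\big)^{1/p}dY.\tag{17}$$

Let $H\in\mathbb H_k$ be independent of $G$, with density proportional to $e^{-|H|^2/4}$. Order its eigenvalues $h_j$ by increasing modulus. Order the $k$ eigenvalues $y_i$ of $Y\otimes1_B$ by decreasing modulus. Integrating over $G$ first gives

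$$\mathbb E\,e^{-|G^\dagger YG|^2}=\mathbb E\,e^{i\operatorname{Tr}HG^\dagger YG}\le\mathbb E\prod_{i,j}(1+y_i^2h_j^2)^{-1/2}.$$

Fix $0<\theta<1$, and put $\hat y_i=\max(1,|y_i|)$ and $\hat h_j=\min(1,|h_j|)$. Bound the factor $(i,j)$ by $(\hat y_i\hat h_j)^{-\theta}$ when $i\le2j-1$, and by $1$ otherwise.

The joint density of the $h_j$ is at most $C\prod_j|h_j|^{2j-2}e^{-h_j^2/4}$. Since $2j-2-\theta(2j-1)>-1$, the integral over the $h_j$ is finite. For a given $i$, there are $k-\lfloor i/2\rfloor$ indices $j$ with $i\le2j-1$. Thus

$$\mathbb E\,e^{-|G^\dagger YG|^2}\le C\prod_{i=1}^k\hat y_i^{-\theta(k-\lfloor i/2\rfloor)}.$$

Each eigenvalue of $Y$ occurs $b$ times among the $y_i$. Put $t_l=\hat y_{lb}$, so that $t_1\ge\dots\ge t_a\ge1$. In eigenvalue coordinates, $dY$ has density at most $C\prod_lt_l^{2(a-l)}$. The substitution $t_l=e^{s_l+\dots+s_a}$, with $s_l\ge0$, shows that (17) is finite provided that

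$$\frac\theta p\sum_{i\le mb}\big(k-\lfloor i/2\rfloor\big)>\sum_{l\le m}\big(2(a-l)+1\big)=2am-m^2,\qquad1\le m\le a.$$

Because $b\ge2$,

$$\sum_{i\le mb}\big(k-\lfloor i/2\rfloor\big)\ge b^2\Big(am-\frac{m^2}4\Big)\ge4am-m^2>2(2am-m^2).$$

The condition therefore holds for some $\theta<1$ and $p>2$. ∎

### Part 3. The Asymptotic Value

Take $K=\{J\in\mathcal C:J\ge\eta\}$. For small $r$, the $r$-neighborhood of $\mathcal C\setminus K$ lies in $\{\lambda_{\min}(J)<2\eta\}$. By Part 2, the integral of $v$ over this set tends to $0$ with $\eta$. Hence (15) shows that $\mathcal C$ has thin boundary, and Theorem 2 applies. Lemma 1 and (15) also give (3).

It remains to show that $S^*$ is attained. By (5), every $j_\sigma$ is bounded by the integrable function $a^{\ell/2}j_{1/a}$. Thus $S$ is continuous on the positive definite states.

Let $P$ project on a least eigenvector of $\sigma$, and let $u=P\otimes X$ with $X\in\mathbb H_b$ traceless and $|X|=1$. By (4), $I_s(u)\le C_J\lambda_{\min}(\sigma)$, while all eigenvalues of $I_s$ are at most $C_J$. Dominated convergence gives $S(\sigma)\to0$ as $\lambda_{\min}(\sigma)\to0$. So the supremum is attained at some $\sigma^*>0$.

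### Part 4. The Prior $w^*$ Is Asymptotically Least Favorable

Apply Section III-A, Lemma 1 and (15) to a small open Euclidean ball $\mathcal K$ in the interior of $\mathcal C$. They give $\int_{\mathcal K}j_\sigma\le C\int_{\mathcal K}v$, with $C$ independent of the ball. Hence $j_\sigma\le Cv$, and $w^*\log w^*$ is integrable by Part 2.

Take $\varphi$ and $\mu$ as in (11), with $\sigma_0=\sigma^*$. Write $\varphi w^*=(1-\eta)w'$ and $(1-\varphi)w^*=\eta w''$, where $w'$ and $w''$ are probability densities. Since $\chi$ is concave in the prior,

$$\chi(\rho_n^\mu,w^*)\ge(1-\eta)\chi(\rho_n^\mu,w')+\eta\chi(\rho_n^\mu,w'').\tag{18}$$

The first term is controlled by (11).

For the second, apply to the output the instrument with Kraus operators $(\sigma^{1/2})^{\otimes n}(\rho_n^\mu)^{-1/2}$ and base measure $\mu$. It produces a known $\sigma$ and $n$ copies of $\sigma^{1/2}J\sigma^{1/2}$. A fixed informationally complete measurement on each copy, followed by linear inversion, estimates $J$ with mean squared error at most $C/n$. The Holevo bound and the Gaussian maximum entropy bound give

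$$\chi(\rho_n^\mu,w'')\ge\Lambda_n-C-\int w''\log w'',$$

where $C$ does not depend on $\varphi$. Moreover,

$$\eta\int w''\log w''\le\int(1-\varphi)w^*\log w^*-\eta\log\eta,$$

and the right side tends to $0$ as $\varphi\uparrow1$.

Subtract $\Lambda_n$ in (18). Let $n\to\infty$, then $\varphi\uparrow1$, and then $\varepsilon\to0$. We obtain $\liminf(\sup_\rho\chi(\rho,w^*)-\Lambda_n)\ge\log S^*$. This proves Theorem 1. ∎

## Appendix

*Proof of Lemma 1:* Fix $V_0\in\mathcal V$. Consider the complex vector space of pairs $\zeta=(h,z)$ with $h\in\mathbb M_a$ and $[z,V_0]=0$. Give it the norm $\|\zeta\|=\max(\|h\|,\|z\|_A)$, and put

$$V_\zeta=(1+h/n)V_0+z/\sqrt n.\tag{19}$$

If $\delta(V,V_0)\le n^{-1/2}$, then $V=V_\zeta$ with $h=n([V,V_0]-1)$ and $\|\zeta\|\le\sqrt2$. For every $\|\zeta\|\le4$,

$$[V_\zeta,V_\zeta]\le(1+4/n)^2+16/n\le1+40/n.\tag{20}$$

Hence $V_\zeta V_\zeta^\dagger\le(1+40/n)J_\zeta$ for some $J_\zeta\in\mathcal C$, which we can choose continuously in $\zeta$.

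The holomorphic function $V_\zeta^{\otimes n}$ equals its mean over the ball of radius $2$ about $\zeta$. For $\|\zeta\|\le2$, that ball lies in $\{\|\zeta'\|\le4\}$ and has a fraction $4^{-k^2}$ of its volume. Since $X\mapsto XX^\dagger$ is operator convex,

$$(V_\zeta V_\zeta^\dagger)^{\otimes n}\le4^{k^2}e^{40}\operatorname*{mean}_{\|\zeta'\|\le4}J_{\zeta'}^{\otimes n}.$$

So one mixture dominates a whole $\delta$-ball of radius $n^{-1/2}$, up to a constant factor. Average these mixtures over a maximal $n^{-1/2}$-separated subset of $\mathcal K$. ∎

*Proof of Lemma 2:* Symmetrizing $\rho_n$ does not change $f_n$. Along a subsequence, all its $m$-letter marginals $\rho_n^{(m)}$ then converge. The quantum de Finetti theorem [14] states that a consistent sequence of permutation-invariant states has the form $\int\sigma^{\otimes m}\mu(d\sigma)$. Now (7) follows by dominated convergence from

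$$f_n(1+Y/n)=\sum_m\binom nmn^{-m}\operatorname{Tr}\rho_n^{(m)}Y^{\otimes m}.$$

For $\rho_n^\nu$ we have $f_n(T)=\int(\operatorname{Tr}\sigma T)^n\nu(d\sigma)$, so (7) is clear. To prove (8), let $g$ be the operator norm of the traceless part of $T$, and let $t=t(T)$. Then $t\le g+1-|\operatorname{Tr}T|/a$.

If $g\le t/4$, then $|\operatorname{Tr}\sigma T|\le1-t/2$ for every state, and (8) follows. Otherwise there is a traceless $Y\in\mathbb H_a$ with $|Y|=1$ and $|\operatorname{Tr}YT|\ge g/2\ge t/8$. Integrating by parts $p$ times in the direction $Y$ gives $|f_n(T)|\le C_p(nt)^{-p}$. Since also $|f_n(T)|\le1$, this proves (8). ∎

Write $\widetilde{\mathcal V}$ for $\mathcal V$ modulo scalar phases, with the metric $\tilde\delta(V,V')=t([V,V'])^{1/2}$. Let $P_J$ be the law of $J^{1/2}U$ for Haar distributed $U\in U(k)$. Put $q=\ell/2+a^2-1$.

*Lemma 3. Local Coordinates:* Let $V_*$ range over a compact set of invertible dilations, and let $J_*=V_*V_*^\dagger$. In a neighborhood of $V_*$ of uniform size, $\widetilde{\mathcal V}$ is parametrized by

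$$V=(1-[Z,Z])^{1/2}e^{iH}V_*+Z,\qquad Z=(x+iy)(V_*^\dagger)^{-1},\tag{21}$$

with $x,y\in L$ and $H\in\mathbb H_a$ traceless. With $u=VV^\dagger-J_*$, the triple $(u,y,H)$ is also a coordinate system, and

$$x=u/2+O(|u|^2+|y|^2+|H|),\qquad\tilde\delta(V,V_*)^2\asymp|u|^2+|y|^2+|H|.\tag{22}$$

In the coordinates $(y,H)$, the measure $P_{J_*+u}$ has a positive density that is jointly continuous in $(V_*,u,y,H)$.

Furthermore, for $r\le1$, the $\delta$-balls of radius $r$ in $\mathcal V$ have invariant measure $\asymp r^{2\ell+2a^2}$, and $N(K,r)\le Cr^{-d}$ for compact $K\subset\mathcal M$.

*Proof:* Put $T=[V,V_*]$ and $Z=V-TV_*$. Then $[Z,V_*]=0$, which means that $ZV_*^\dagger\in L_{\mathbb C}$. Also $TT^\dagger=1-[Z,Z]$. Polar decomposition of $T$ gives (21) as a chart on $\mathcal V$, with $H$ unrestricted.

To leading order $1-T=[Z,Z]/2-iH$, so $\delta(V,V_*)^2\asymp|Z|^2+|H|$. This and homogeneity give the measure of balls in $\mathcal V$. A scalar phase replaces $(Z,H)$ by $(e^{i\phi}Z,H+\phi)$. Hence the slice $\operatorname{Tr}H=0$ is a chart on $\widetilde{\mathcal V}$, where the same estimate holds for $\tilde\delta$.

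Next,

$$u=2x+i(HJ_*-J_*H)+O(|Z|^2+|H|^2).$$

The inverse function theorem gives the second chart and (22). The statement about densities holds because $(J,U)\mapsto J^{1/2}U$ is a diffeomorphism for $J>0$. Finally, taking $y=0$ and $H=0$ gives $\delta(J_*+u,J_*)\le C|u|$, which implies the packing bound. ∎

*Lemma 4. A Gaussian Calculation:* Let $g>0$ be a real symmetric and $\omega$ a real antisymmetric $r\times r$ matrix, with $g+i\omega\ge0$. For $z,z'\in\mathbb R^r$ put

$$\mathcal G(z,z')=\exp\big(-\tfrac12(z-z')^{\mathsf T}g(z-z')+iz^{\mathsf T}\omega z'\big).$$

There is a random variable $0<\Xi\le(2\pi)^{r/2}(\det g)^{-1/2}$ such that

$$\mathbb E\,\Xi^m=\int\mathcal G(0,z_1)\mathcal G(z_1,z_2)\cdots\mathcal G(z_m,0)\,dz_1\cdots dz_m$$

for every $m\ge1$, and

$$\mathbb E\log\Xi=\frac r2\log\frac{2\pi}e-\frac12\int_0^1\log\det\big(g+i(2s-1)\omega\big)\,ds.\tag{23}$$

*Proof:* A linear change of variables reduces to $g=1$, with $\omega$ a direct sum of zeros and planar forms $\kappa\,z\wedge z'$, where $0<\kappa\le1$. The integrals factor, so we treat one block at a time.

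For a one-dimensional block, take $\Xi=\sqrt{2\pi}\,e^{-\xi^2/2}$ with $\xi$ standard normal.

For a planar block, we use the Landau level kernels

$$\Pi_j(z,z')=\frac\kappa\pi\,\mathrm L_j(\kappa|z-z'|^2)\,e^{-\kappa|z-z'|^2/2+i\kappa z\wedge z'},$$

where $\mathrm L_j$ is the Laguerre polynomial. They are mutually orthogonal projections on $L^2(\mathbb R^2)$; see [15]. With $t=(1-\kappa)/(1+\kappa)$, the Laguerre generating function gives

$$\mathcal G=\sum_{j\ge0}\frac{2\pi t^j}{1+\kappa}\,\Pi_j.$$

Since $\Pi_j(0,0)=\kappa/\pi$, we may take $\Xi=2\pi t^j/(1+\kappa)$ with probability $(1-t)t^j$. Then

$$\mathbb E\log\Xi=\log2\pi-\frac{(1+\kappa)\log(1+\kappa)-(1-\kappa)\log(1-\kappa)}{2\kappa},$$

which equals (23) for this block. ∎

*Proof of Proposition 1:* Step 1 is the random purification argument of [16], which was extended to channels in [17]. Step 3 uses the moment method familiar from Szegő limit theorems, as in [18].

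*Step 1: Purification.* Regard $k^n\times k^n$ matrices as vectors with the Hilbert–Schmidt inner product. Put

$$\Psi_V=\rho_n^{1/2}V^{\otimes n},\qquad\Psi_V^i=\rho_n^{1/2}F_{p_i}V^{\otimes n},\qquad P_i=\int P_{J'}\,w_i(J')\,dJ',$$

and

$$\Omega=\int|\Psi_V\rangle\langle\Psi_V|\,P_{J_n}(dV),\qquad\overline\Omega=\sum_i\int|\Psi_V^i\rangle\langle\Psi_V^i|\,P_i(dV).$$

Tracing out the column index sends $|\Psi\rangle\langle\Psi|$ to $\Psi\Psi^\dagger$. It therefore sends $\Omega$ and $\overline\Omega$ to the outputs of $J_n^{\otimes n}$ and $Q_n$.

Set $\mathsf X=n^q\Omega$ and $\mathsf Y=n^{q+d/2}\overline\Omega$. Let $\langle\cdot\rangle$ denote expectation in the unit vector $\Psi_{V_*}$, where $V_*=J_n^{1/2}$. Both operators commute with right multiplication by $U^{\otimes n}$. On operators with this property, $\langle\cdot\rangle$ agrees with $\operatorname{Tr}\Omega(\cdot)$. Data processing thus gives, for $c\ge0$,

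$$D_{\rho_n}\big(J_n^{\otimes n}\,\big\|\,Q_n+cn^{-d/2}J_n^{\otimes n}\big)-\frac d2\log n\le\langle\log\mathsf X\rangle-\langle\log(\mathsf Y+c\mathsf X)\rangle.\tag{24}$$

Equality holds if $\rho_n$ is permutation invariant. To see this, write $(\mathbb C^k)^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal S_\lambda$. Each of our vectors then has the form $\Psi=\bigoplus_\lambda\psi_\lambda\otimes1$. By Schur orthogonality, the Haar average of $|\Psi U^{\otimes n}\rangle\langle\Psi U^{\otimes n}|$ is, up to a fixed isometry,

$$\bigoplus_\lambda(\dim\mathcal S_\lambda)\,\psi_\lambda\psi_\lambda^\dagger\otimes\frac{1_{\mathcal U_\lambda}}{\dim\mathcal U_\lambda}.$$

This differs from $\Psi\Psi^\dagger$ only in the maximally mixed factor of each block, which does not affect relative entropy.

*Step 2: Small eigenvalues.* We show that

$$\langle\mathsf X^{-1/2}\rangle=n^{-q/2}\operatorname{Tr}\Omega^{1/2}\le C.\tag{25}$$

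The inverse is taken on the support of $\Omega$, which contains $\Psi_{V_*}$.

By Lemma 3, a $\tilde\delta$-ball of radius $r$ centered on the fibre has $P_{J_n}$-measure $\asymp r^{2q}$. So the fibre splits into at most $Cn^q$ cells of $\tilde\delta$-radius $n^{-1/2}$. After adjusting phases, the points of a cell have the form (19) with $\|\zeta\|\le2$.

By (20), $|\Psi_{V_\zeta}|\le e^{20}$ for $\|\zeta\|\le4$. Cauchy's estimate shows that the homogeneous part of degree $j$ in $\zeta$ has norm at most $e^{20}2^{-j}$ on the cell. That part takes values in a space of dimension at most $(j+1)^{k^2}$.

Now $\operatorname{Tr}\Omega^{1/2}$ is the trace norm of the map $f\mapsto\int f\Psi_V\,dP_{J_n}$ on $L^2(P_{J_n})$. Summing over $j$ shows that a cell of measure $\beta$ contributes at most $C\sqrt\beta$ to this norm. The Cauchy–Schwarz inequality over the cells gives (25).

*Step 3: Moments.* We have

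$$\langle\mathsf Y^m\rangle=n^{m(q+d/2)}\sum_{i_1,\dots,i_m}\int\langle\Psi_{V_*}|\Psi_{V_1}^{i_1}\rangle\langle\Psi_{V_1}^{i_1}|\Psi_{V_2}^{i_2}\rangle\cdots\langle\Psi_{V_m}^{i_m}|\Psi_{V_*}\rangle\prod_lP_{i_l}(dV_l).$$

The integrand is unchanged by scalar phases. Each of its factors has the form (9), with $T$ the bracket of two consecutive points.

By Lemma 3, the $\tilde\delta$-balls of radius $r$ about these points have $P_i$-measure at most $Cr^{2q+d}$. Together with (8), this bounds each moment uniformly in $n$. It also shows that chains with a step longer than $R/\sqrt n$ contribute $O(1/R)$ in absolute value. We may therefore pass to the limit on bounded sets of rescaled coordinates.

Write $\mathcal M$ near $J_n$ as a graph over its tangent space. In Lemma 3, substitute

$$(u,y,H)\ \to\ \big(\xi/\sqrt n+O(1/n),\ y/\sqrt n,\ h/n\big),$$

where $\xi$ is tangent to $\mathcal M$. Put $z=\xi/2+iy$ and $\{z,z'\}=\operatorname{Tr}_BzJ^{-1}z'^\dagger$. By (21) and (22), locally uniformly,

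$$n([V,V']-1)\to i(h-h')+\{z,z'\}-\tfrac12\{z,z\}-\tfrac12\{z',z'\}.$$

Hence (7) and (9) give

$$\langle\Psi_{V'}^{i'}|\Psi_V^i\rangle\to\int\overline{p_{i'}(\sigma)}\,p_i(\sigma)\,e^{i\operatorname{Tr}\sigma(h-h')}\,\mathcal G_\sigma(z',z)\,\mu(\sigma)\,d\sigma.$$

Here $\mu(\sigma)$ is the density of $\mu$. The kernel $\mathcal G_\sigma$ is that of Lemma 4, with $g+i\omega$ the Gram matrix of $\Gamma$ in the real coordinates $(\xi,y)$ of $z$.

By Fourier inversion, integration over $h_1,\dots,h_m$ identifies the $m+1$ copies of $\sigma$ and contributes $(2\pi)^{m(a^2-1)}$. Let $\gamma$ be the density of $P_J$ at the origin of the chart, and put $\beta(\sigma)=(2\pi)^{a^2-1}\gamma\mu(\sigma)$. We obtain

$$\langle\mathsf Y^m\rangle\to\mathbb E\big(\beta(\sigma)w(J,\sigma)\Xi_1\big)^m,\qquad\langle\mathsf X^m\rangle\to\mathbb E\big(\beta(\sigma)\Xi_0\big)^m,\tag{26}$$

the second limit by the same argument with $\xi=0$. Here $\sigma\sim\mu$. Given $\sigma$, the variables $\Xi_1$ and $\Xi_0$ are those of Lemma 4 for the coordinates $(\xi,y)$ and $y$, respectively. The limiting variables are bounded, so the spectral distributions of $\mathsf Y$ and $\mathsf X$ in $\Psi_{V_*}$ converge weakly to their laws.

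*Step 4: Logarithms.* By (25) and (26),

$$\langle\log\mathsf X\rangle\to\mathbb E\log(\beta\Xi_0).$$

For $c,\tau>0$, operator monotonicity and (25) give

$$\begin{aligned}-\langle\log(\mathsf Y+c\mathsf X)\rangle&=-\langle\log(\mathsf Y+c\mathsf X+\tau)\rangle+\int_0^\tau\langle(\mathsf Y+c\mathsf X+t)^{-1}\rangle\,dt\\&\le-\langle\log(\mathsf Y+\tau)\rangle+\big\langle\log\big(1+\tau(c\mathsf X)^{-1}\big)\big\rangle\\&\le-\langle\log(\mathsf Y+\tau)\rangle+C\sqrt{\tau/c}.\end{aligned}$$

In the other direction, $-\langle\log\mathsf Y\rangle\ge-\langle\log(\mathsf Y+\tau)\rangle$.

Let $n\to\infty$ and then $\tau\to0$. The upper limit of the right side of (24) for $c>0$ is at most

$$\mathbb E\big(\log\Xi_0-\log\Xi_1-\log w(J,\sigma)\big),\tag{27}$$

and its lower limit for $c=0$ is at least this number.

To evaluate (27), allow complex coordinates $(\xi,y)$. The Hermitian form $g+i(2s-1)\omega$ is then

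$$s\,\Gamma(m)+(1-s)\,\Gamma(m'),\qquad m=\xi/2+iy,\quad m'=\xi^\dagger/2+iy^\dagger.$$

As $y$ ranges over $L_{\mathbb C}$, the pair $(m,m')$ ranges over all solutions of $m+m'^\dagger=\xi$ in $L_{\mathbb C}$. The Schur complement of the $y$ block is therefore $s(1-s)I_{1-s}(\xi)$. Since $\int_0^1\log(s(1-s))\,ds=-2$, formula (23) gives

$$\mathbb E(\log\Xi_0-\log\Xi_1\mid\sigma)=-\frac d2\log\frac{2\pi}e-d+\log j_\sigma(J)=\log j_\sigma(J)-\frac d2\log(2\pi e).$$

This proves the limit statements in (a) and (b).

Finally, Jensen's inequality gives

$$\langle\log\mathsf X\rangle-\langle\log\mathsf Y\rangle\ge-2\log\langle\mathsf X^{-1/2}\rangle-\log\langle\mathsf Y\rangle\ge-C.$$

The bounds in Steps 2 and 3 are uniform on compact subsets of $\mathcal M$, so this proves the last assertion of (b). ∎
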